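# A Direct Proof of the Minimax Description Length Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Schick and Krim based their robust wavelet thresholding method on a game in which Nature chooses an ε-contaminated normal noise density and the statistician estimates a coefficient from its single noisy observation. The payoff is the expected negative log likelihood at the estimate. Their main result is that Huber's density and the Maximum Likelihood Estimate based on it form a saddle point. We prove this for the whole contaminated family and all measurable estimators, using only that the peak of Huber's density is the smallest value any member of the family can take at the origin. We also show that a preliminary claim in the original argument, that Huber's density maximizes the differential entropy over the family, is false. Our proof does not use it. For convex subfamilies of bounded densities, we give the exact condition under which that claim holds.

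## 1 Introduction

A wavelet transform tends to concentrate a signal in a few coefficients, so that noise can be suppressed by discarding the others. Mallat and Hwang [1] selected coefficients through the local maxima of the transform. Donoho and Johnstone [2] selected them by magnitude, using the threshold $\sigma\sqrt{2\log K}$ for $K$ samples in Gaussian noise of variance $\sigma^2$. Krim and Pesquet [3] reached the same threshold from Rissanen's Minimum Description Length (MDL) principle [4].

To allow for outliers, Schick and Krim [5] combined MDL with Huber's contamination model [6]. Their main result [5, Proposition 2] is that Huber's density and its Maximum Likelihood Estimate (MLE) are a saddle point of the expected description length. Their argument has three stages. Convexity and a first variation are used to assert that Huber's density has maximum entropy. A theorem of Verdú and Poor [7] then reduces the saddle-point property to a regularity condition. Finally, that condition is examined by expanding the MLE and a likelihood ratio along a path of mixtures. The approach is pursued in [8, 9], whose full texts we have not consulted; our comparisons are with [5], which contains the only argument known to us.

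In this paper we replace all three stages by two pointwise bounds on densities. They come from a feature of Huber's construction that is also central to his own work on asymptotic variance: the least favorable contamination puts no mass near the origin. The proof occupies Section 3 and uses no outside theorem.

Sections 4 and 5 are not needed for that proof. They show that the maximum entropy assertion [5, Proposition 1] is false for the differential entropy, and explain what is true in its place.

## 2 Problem Statement

In an orthonormal basis, the observation model of [5] is

$$C_i=C_i^s+C_i^n,\qquad i=1,\dots,K,$$

with deterministic signal coefficients $C_i^s$ and independent noise coefficients $C_i^n$. Each $C_i^s$ is treated as a location parameter and estimated from $C_i$. We therefore drop the index and consider one observation $C$ with density $f(c;\theta)=f(c-\theta)$.

Fix $\sigma>0$ and $\varepsilon\in(0,1)$, and let $\phi_\sigma$ and $\Phi_\sigma$ be the density and distribution function of $\mathcal N(0,\sigma^2)$. The noise density belongs to

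$$\mathcal P_\varepsilon=\{(1-\varepsilon)\phi_\sigma+\varepsilon g:\ g\text{ a probability density on }\mathbb R\}.\tag{1}$$

Since a likelihood evaluates a density at a point, densities are understood as nonnegative Borel functions, and the sum in (1) is taken at every point. No smoothness, symmetry or moment condition is placed on $g$.

Let $\mathcal S$ be the set of all Borel maps $\hat\theta:\mathbb R\to\mathbb R$. It includes the integrable estimators considered in [5]. For fixed model order, the MDL penalty is an additive constant. Without it, the expected description length is

$$L(f,\hat\theta)=-E\big[\log f(C;\hat\theta(C))\big]=-\int f(c-\theta)\,\log f\big(c-\hat\theta(c)\big)\,dc.\tag{2}$$

Up to sign, this is the criterion introduced just before Proposition 2 of [5] and used in its proof. Nature maximizes $L$ over $\mathcal P_\varepsilon$, and the statistician minimizes it over $\mathcal S$. A pair is a *saddle point* if neither can gain by changing strategy alone.

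## 3 The Minimax Description Length Saddle Point

Write $x_+=\max(x,0)$ and set

$$m=(1-\varepsilon)\phi_\sigma(0),\qquad \rho(c)=\frac{c^2-(|c|-a)_+^2}{2\sigma^2}.$$

Huber's density is

$$f_H(c)=m\,e^{-\rho(c)}=\begin{cases}(1-\varepsilon)\,\phi_\sigma(c),&|c|\le a,\\[2pt](1-\varepsilon)\,\phi_\sigma(a)\,e^{(a^2-a|c|)/\sigma^2},&|c|>a,\end{cases}\tag{3}$$

where $a>0$ is chosen so that $\int f_H=1$, that is,

$$2\left(\frac{\phi_\sigma(a)}{a/\sigma^2}-\Phi_\sigma(-a)\right)=\frac{\varepsilon}{1-\varepsilon}.\tag{4}$$

There is exactly one such $a$: the left side of (4) has derivative $-2\sigma^2\phi_\sigma(a)/a^2<0$ and goes from $\infty$ to $0$.

**Proposition 1.** *The density $f_H$ belongs to $\mathcal P_\varepsilon$ and attains its maximum only at the origin. For all $c\in\mathbb R$ and $f\in\mathcal P_\varepsilon$,*

$$f_H(c)\ \le\ f_H(0)=m\ \le\ f(0).\tag{5}$$

*Proof:* Since $\rho(c)\le c^2/2\sigma^2$, the function $f_H-(1-\varepsilon)\phi_\sigma$ is nonnegative. Its integral is $\varepsilon$, so $f_H\in\mathcal P_\varepsilon$. Since $\rho(0)=0$ and $\rho>0$ elsewhere, $f_H$ has its unique maximum $m$ at the origin. Finally, $f(0)=m+\varepsilon g(0)\ge m$. ∎

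In particular, the likelihood $t\mapsto f_H(c-t)$ is largest exactly at $t=c$. The MLE based on $f_H$ is thus

$$\hat\theta_H(c)=c,$$

and the theorem of Schick and Krim follows.

**Proposition 2.** *The pair $(f_H,\hat\theta_H)$ is a saddle point of the description length (2). That is, for every $\theta\in\mathbb R$, every $f\in\mathcal P_\varepsilon$ and every $\hat\theta\in\mathcal S$,*

$$L(f,\hat\theta_H)\ \le\ L(f_H,\hat\theta_H)\ \le\ L(f_H,\hat\theta).\tag{6}$$

*The value of the game is $-\log m=\log\big(\sigma\sqrt{2\pi}/(1-\varepsilon)\big)$.*

*Proof:* The residual $c-\hat\theta_H(c)$ is identically zero, so the second inequality in (5) gives

$$L(f,\hat\theta_H)=-\log f(0)\le-\log m=L(f_H,\hat\theta_H).$$

The first inequality in (5) gives $-\log f_H(c-\hat\theta(c))\ge-\log m$ for every $c$. Integrating against $f_H(c-\theta)$ yields $L(f_H,\hat\theta)\ge-\log m$. ∎

All the expectations in (6) exist, since each is the mean of a constant or of a function bounded below. The last may be $+\infty$.

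For the left inequality, the law of $C$ played no role. Contaminating distributions with a singular part are therefore covered as well. One takes the expectation in (2) under the contaminated law, and uses as $g$ any nonnegative version of the density of the absolutely continuous part of the contamination, with the value $+\infty$ at atoms if desired.

## 4 Least Favorable Distributions and Entropy

A density is *least favorable* if it maximizes the best description length attainable against it. The estimator $\hat\theta(c)=c-u$ has $L(f,\hat\theta)=-\log f(u)$, and no estimator can do better than $-\log\sup f$. Hence

$$\inf_{\hat\theta}L(f,\hat\theta)=-\log\sup_u f(u),\tag{7}$$

where the infimum is over the estimators for which (2) is defined. By (5), $f_H$ maximizes (7) over $\mathcal P_\varepsilon$, so it is least favorable, as asserted in [5].

For continuous $f$, the quantity (7) is the Rényi entropy of order infinity. It is the generalized entropy of this game, in the sense of a smallest attainable expected loss. Grünwald and Dawid [10, Section 3.5.3] describe a discrete analogue for zero-one loss.

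Equations (5) and (7) also show that the least favorable densities are exactly the members of $\mathcal P_\varepsilon$ that are bounded by $m$. For example, $g$ may be uniform on $[\sigma,\sigma+M]$ for any sufficiently large $M$. The game therefore does not single out Laplacian tails.

Proposition 1 of [5] is stated instead for the differential entropy $h(f)=-\int f\log f$. In that form it cannot be proved.

**Proposition 3.** *For every $\sigma>0$ and $\varepsilon\in(0,1)$, the entropy $h(f_H)$ is finite, whereas $h$ is unbounded above on $\mathcal P_\varepsilon$, even among mixtures of two zero-mean normal densities.*

*Proof:* We have $h(f_H)=-\log m+\int\rho f_H$, which is finite because $f_H$ has exponential tails. Let $f=(1-\varepsilon)\phi_\sigma+\varepsilon\phi_\tau$. Concavity of $-x\log x$ gives

$$h(f)\ge(1-\varepsilon)h(\phi_\sigma)+\varepsilon h(\phi_\tau)=\tfrac12\log(2\pi e\sigma^2)+\varepsilon\log(\tau/\sigma),$$

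which tends to infinity with $\tau$. ∎

This does not conflict with Proposition 2. The entropy $h(f)$ results from inserting the true parameter into the log likelihood, while (7) results from inserting the fitted one.

## 5 Constrained Entropy Maximization

The differential entropy claim becomes true under a moment constraint, and that constraint is also necessary. The following is a special case of Topsøe's theory of the code-length game [11]; see also [10, Section 2.1]. We include the standard argument for completeness.

**Proposition 4.** *Let $\mathcal Q\subset\mathcal P_\varepsilon$ be a convex set of bounded densities that contains $f_H$. Then $f_H$ maximizes $h$ over $\mathcal Q$ if and only if*

$$\int\rho f\le\int\rho f_H\qquad\text{for all }f\in\mathcal Q.\tag{8}$$

*Proof:* For $f,q\in\mathcal Q$, put $h(f,q)=-\int f\log q\in(-\infty,\infty]$. The inequality $\log x\le x-1$ gives $-f\log f\le-f\log q+q-f$, and hence Gibbs' inequality $h(f)\le h(f,q)$. By (3), condition (8) says that $h(f,f_H)\le h(f_H)$ for all $f\in\mathcal Q$. It therefore implies $h(f)\le h(f_H)$.

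Conversely, suppose that $f_H$ maximizes $h$. For $f\in\mathcal Q$ and $0<\lambda<1$, let $f_\lambda=(1-\lambda)f_H+\lambda f$. By Gibbs' inequality,

$$h(f_H)\ge h(f_\lambda)=(1-\lambda)h(f_H,f_\lambda)+\lambda h(f,f_\lambda)\ge(1-\lambda)h(f_H)+\lambda h(f,f_\lambda).$$

Since $h(f_H)$ is finite, $h(f,f_\lambda)\le h(f_H)$. The functions $-\log f_\lambda$ are uniformly bounded below and converge pointwise to $-\log f_H$ as $\lambda\to0$. Fatou's lemma gives $h(f,f_H)\le h(f_H)$, which is (8). ∎

This locates the error in the original argument. After differentiation under the integral sign, the first-variation inequality [5, Equation (6)] reads $\int\rho f\le\int\rho f_H$. It is asserted there for all of $\mathcal P_\varepsilon$, but $\rho$ is unbounded, and sufficiently distant contamination violates it.

## 6 Conclusion

We proved the saddle-point theorem of Schick and Krim for every contamination level, every contaminating density and every measurable estimator. The proof rests on two facts: contamination cannot lower the density at the origin below $m$, and Huber's density never exceeds $m$.

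As in [5], the theorem concerns the criterion (2), with one observation for each estimated coefficient. A pure-noise coefficient whose estimate is fixed at zero costs $h(f)$ instead, which is unbounded over $\mathcal P_\varepsilon$. We therefore make no minimax claim for the complete thresholding rule.
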